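# The High-Rate Limit of LDPC Decoding With Asymmetric Check-Node Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-density parity-check (LDPC) decoders whose check-node outputs pass through a fixed, possibly asymmetric, deviation matrix $\Pi$ on a finite alphabet. For a binary symmetric channel with crossover probability $p\to0$, we determine the least design redundancy at which noisy density evolution can reach an arbitrarily small error probability. The optimum is over all unpunctured protographs and all extrinsic decoders without node memory. If $\Pi$ has two distinct rows, it equals $(1+o(1))h(p)/\kappa$, where $h$ is the binary entropy and $\kappa$ is the value of an explicit linear program. For one-bit messages with unequal flip probabilities, $\kappa$ is strictly larger than the Shannon capacity of $\Pi$. We also find the exact constant for decoders with XOR check nodes and monotone variable nodes, which include the asymmetric Gallager B decoder of Dupraz and Leduc-Primeau. Under the same deviations, that constant is strictly smaller than the capacity.

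## I. Introduction

A decoder circuit that is allowed to make errors can consume less energy, but the code must then pay for these deviations with additional redundancy. Noisy density evolution (DE) [2] measures this cost for a given code ensemble and decoder. It has been used to design robust decoders [3] and degree distributions [4].

Hardware deviations often favor one logic value, a situation considered for the Gallager B decoder in [5]. Building on [6], Dupraz and Leduc-Primeau [1] derived DE for general asymmetric deviations and showed numerically that asymmetric decoder parameters improve the threshold. They left the optimization of degree distributions and protographs to future work.

These works evaluate or optimize particular designs. They do not say how much a different code or decoder could gain, and the lack of Shannon-type limits for faulty decoding was already noted in [2]. We are not aware of an earlier matching pair of bounds for asymmetric deviations.

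In this paper, we find the exact limit at high rates on the binary symmetric channel (BSC). Deviations affect the check-node (CN) outputs, as in the Gallager B model of [1]. Following Jian, Pfister and Narayanan [7], we measure performance by the ratio $h(p)/(1-R)$, that is, the channel entropy removed per parity check. Within the DE model of Section II, the contributions are the following.

1. For every finite deviation matrix with two distinct rows, we show that this ratio cannot asymptotically exceed an explicit constant $\kappa$. The bound allows arbitrary node mappings and variable-node (VN) messages of unlimited precision.
2. We attain $\kappa$ with one-bit VN messages. The decoder corrects errors on the two bit values at different times, and changes the encoding of its CN messages in between.
3. For binary asymmetric deviations, we find the corresponding constant $\kappa_\oplus$ for a class containing the Gallager B decoders of [1]. We prove that $\kappa_\oplus<C<\kappa$, where $C$ is the capacity of the deviation matrix.

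The closest result we know concerns noisy group testing. Coja-Oghlan *et al.* [8] show that, for approximate recovery, each test is worth exactly the capacity of the test noise. Our construction borrows their combination of spatial coupling (see also [9]), log-likelihood weights and a final clean-up. The answer differs here because a CN can encode its parity differently for different recipients. The counting step of our lower bound is in the spirit of area theorems [10].

Section II defines the model and Section III states the results. Section IV proves the lower bound and Section V gives the construction. Section VI treats binary deviations, and Section VII evaluates the one-sided case.

## II. LDPC Decoders

### A. Codes and decoders

Logarithms are natural, $h$ is the binary entropy, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, and $\bar x=1-x$. The channel is a BSC with parameter $p$. We put $L=\ln\frac{1-p}{p}$, so that $h(p)\sim pL$ as $p\to0$.

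A protograph is a finite bipartite multigraph with $n$ VNs and $m$ CNs, in which every CN has degree at least 2. No VN is punctured, and the design rate is $R=1-m/n$. We write $v(e)$ and $c(e)$ for the ends of an edge $e$, and $\partial v$, $\partial c$ for the edges at a node.

At iteration 0, each VN message is a function of the channel output $y$. Iteration $\ell\ge1$ has two parts.

- Each CN sends on each edge a symbol $\beta$ from a finite alphabet $\mathcal M$, computed from the messages of iteration $\ell-1$ on its other edges. The VN receives a noisy version $\tilde\beta$.
- Each VN sends on each edge a function of $y$ and of the messages just received on its other edges. This function may take values in any finite set.

The bit decision uses $y$ and all messages just received. All mappings are arbitrary. They may depend on the edge, on $\ell$, and on fresh private randomness. Nodes keep no memory other than $y$.

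### B. Deviation model and density evolution

When $\beta=a$, the noisy message has law $\Pi_a$, the row $a$ of a fixed stochastic matrix $\Pi$. Deviations are independent, and we assume that $\Pi$ has two distinct rows. In the binary case $\mathcal M=\{0,1\}$, we write $\epsilon_{01}=\Pi_0(1)$ and $\epsilon_{10}=\Pi_1(0)$.

We use the DE of [1], with one pair of conditional laws per edge. Given the bit $x$ of a VN, its inputs are independent. For a CN message to this VN, the bits on the other edges of the CN are uniform subject to having parity $x$, and their messages are independent given these bits. We denote by $p_e^{(\ell)}$ the decision error probability, averaged over a uniform $x$ and over the VNs. All results concern this quantity.

For fixed $\ell$, the DE of an irregular ensemble is the limit of the DE of large graphs drawn from it and used as protographs. Our lower bounds are uniform over protographs, so they also cover irregular ensembles.

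## III. The High-Rate Limit

### A. Information per parity check

A parity computed from many bits that contain $s$ errors on average is wrong with probability about $\pi_s=(1-e^{-2s})/2$. For $s>0$ and $a,b\in\mathcal M$, define

$$\Pi^s_{ab}=(1-\pi_s)\Pi_a+\pi_s\Pi_b,\qquad D_{ab}(s)=D(\Pi^s_{ab}\|\Pi^s_{ba}),$$

$$f(s)=\max_{a,b}D_{ab}(s),\qquad g(s)=\max_{a,b}\frac{D_{ab}(s)+D_{ba}(s)}2 .$$

These functions are continuous. They are nonincreasing by convexity of the divergence, since increasing $s$ mixes both arguments with $(\Pi_a+\Pi_b)/2$. Pinsker's inequality and data processing give a constant $c_\Pi>0$ such that

$$c_\Pi e^{-4s}\le g(s)\le f(s)\le e^{-2s}\ln\coth s. \tag{1}$$

The last function has integral $\ln2$ over $(0,\infty)$.

Call a measurable $\omega:(0,\infty)\to[0,1]$ *admissible* if $\int_0^s\omega\le s/2$ for all $s$. Set

$$K(f,g)=\sup_{\omega\text{ admissible}}\ \min\Big\{2\int_0^\infty\omega f,\ \ 2\int_0^\infty(1-\omega)g\Big\},\qquad \kappa=K(f,g). \tag{2}$$

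Taking $\omega=1/2$ shows that $\kappa>0$.

Formula (2) can be read as follows. To overturn its channel output, a VN must collect a divergence of about $L$. In a *first step* it corrects only one bit value, and can use the favorable direction $f$. From its *second step* on, it must correct both values at once, which leads to $g$. During decoding the load $s$ of a CN falls to zero, and $\omega(s)$ is the share of first steps taken at load $s$. Admissibility expresses that each first step is followed by a second one.

### B. Main results

**Theorem 1.** *For every $\xi>0$ there is $p_0=p_0(\xi,\Pi)>0$ such that the following hold for $0<p<p_0$.*

*(a) For every protograph, decoder and iteration $\ell$,*

$$p_e^{(\ell)}\ \ge\ \frac p4\left(1-(1+\xi)\frac{\kappa\,(1-R)}{h(p)}\right).$$

*(b) For every target $p_{\rm t}>0$, there are a protograph with $1-R\le(1+\xi)h(p)/\kappa$, a deterministic decoder with one-bit VN messages, and an iteration $\ell$ such that $p_e^{(\ell)}<p_{\rm t}$.*

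Thus the least redundancy that allows an arbitrarily small error probability is $(1+o(1))h(p)/\kappa$.

We say that a decoder is of *Gallager type* if all messages are bits, each CN mapping is the XOR, and each VN mapping is nondecreasing in every argument. The asymmetric Gallager B decoder of [1] is of this type, because its two thresholds are at least half the VN degree.

**Theorem 2.** *Let $\Pi$ be binary with $\epsilon_{01}+\epsilon_{10}<1$. Let $C$ be its capacity and $I$ its mutual information for a uniform input. Put $A=f-g$ and $\kappa_\oplus=K(g+A,g-A)$.*

*(a) Within the class of Gallager-type decoders, both parts of Theorem 1 hold with $\kappa_\oplus$ in place of $\kappa$.*

*(b) If $\epsilon_{01}=\epsilon_{10}$, then $\kappa_\oplus=\kappa=C$.*

*(c) If $\epsilon_{01}\ne\epsilon_{10}$, then*

$$\kappa=I+\frac12\int_0^{s_1}A,\qquad \kappa_\oplus=I-\int_{s_2}^\infty A, \tag{3}$$

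*where $s_1,s_2$ are the unique solutions of $\int_0^{s_1}A=2\int_{s_1}^\infty g$ and $\int_{s_2}^\infty g=\int_0^\infty A$. Moreover,*

$$\kappa_\oplus<I\le C<\kappa .$$

### C. Deviations at the VN outputs

In the Gallager B analysis of [1], VN deviations are merged into CN deviations. The merged parameters depend on the CN degree, so the two locations must be distinguished when degrees are free. The following observation shows why CN outputs are the relevant location for our question.

**Proposition 3.** *Suppose that VN messages also pass through a fixed finite matrix $\Pi'$. If two rows of $\Pi'$ have disjoint supports, Theorem 1 is unchanged. Otherwise, there is $c'=c'(\Pi')<\infty$ such that every protograph and decoder satisfy $p_e^{(\ell)}\ge p(1-p)e^{-c'(1-R)}$.*

*Proof.* In the first case, (a) already covers randomized VN mappings, and (b) needs only two distinguishable VN symbols.

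In the second case, let $\vartheta<1$ be the largest total variation distance between rows of $\Pi'$. For a uniform bit $x$, the distance between the two conditional laws of an observation is $\mathbb E\,|\mathbb E[(-1)^x\mid\text{observation}]|$. These conditional means multiply at a CN. The output laws of a CN of degree $d$ are therefore within distance $\vartheta^{d-1}$, and their Bhattacharyya coefficient is at least $1-\vartheta^{d-1}$.

Bhattacharyya coefficients multiply at a VN, and the error probability is at least a quarter of the squared coefficient. So VN $v$ errs with probability at least $p(1-p)\prod_{e\in\partial v}(1-\vartheta^{\deg c(e)-1})^2$. Jensen's inequality gives the claim with $c'=\sup_{d\ge2}\,-2d\ln(1-\vartheta^{d-1})$. ∎

## IV. A Lower Bound for All Decoders

In this section we prove Theorem 1(a). We first bound every decoder by one integer-valued recursion, and then count the CNs that this recursion needs.

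Fix $\eta\in(0,1/2)$. Throughout, $p$ is small in terms of $\eta$ and $\Pi$ only. Put

$$\tau=(1-\eta)p/2,\qquad \rho=e^{-\eta L/2},\qquad s_0=L^{-2},\qquad B=\ln\coth s_0=O(\ln L).$$

### A. A recursion independent of the decoder

Let $\hat f,\hat g$ equal $f,g$ on $[s_0,\infty)$ and equal $L$ on $[0,s_0)$. By (1), they are nonincreasing and $\hat g\le\hat f$. Starting from $k_v^{(0)}=2$, define

$$s_c^{(\ell)}=\tau\sum_{e\in\partial c}k^{(\ell)}_{v(e)},$$

$$k_v^{(\ell)}=\mathbf 1\Big[\sum_{e\in\partial v}\hat f\big(s^{(\ell-1)}_{c(e)}\big)<(1-\eta)L\Big]+\mathbf 1\Big[\sum_{e\in\partial v}\hat g\big(s^{(\ell-1)}_{c(e)}\big)<(1-\eta)L\Big]. \tag{4}$$

By induction both indicators are nonincreasing in $\ell$. The first never exceeds the second.

Consider an observation of a uniform bit, with conditional laws $P_0,P_1$, and let $r$ be the smaller of the two posterior probabilities. Define

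$$\mathcal E=\mathbb E\min(r,\rho)=\frac12\sum_o\min\big\{P_0(o),\ P_1(o),\ \rho\,(P_0(o)+P_1(o))\big\}. \tag{5}$$

The summand is concave, homogeneous and nondecreasing. Hence processing an observation cannot decrease $\mathcal E$. Also, any decision errs with probability at least $\mathcal E$.

**Lemma 1.** *For every decoder, the full observation of VN $v$ at iteration $\ell$ satisfies $\mathcal E\ge(1-\eta/2)\,k_v^{(\ell)}p/2$. So does every message that $v$ sends at that iteration.*

The second claim follows from the first by processing. For $\ell=0$ the first holds because $\mathcal E=p$. The next two subsections give the induction step. We may assume $k_v^{(\ell)}\ge1$. Writing $s_e=s_{c(e)}^{(\ell-1)}$, we then have

$$s_e\ge s_0\ \text{ for all }e\in\partial v,\qquad \sum_{e\in\partial v}g(s_e)<(1-\eta)L. \tag{6}$$

### B. CN messages

Fix $e\in\partial v$, and write $s=s_e$ and $\delta=e^{-2s}$. When $x$ is uniform, the bits on the other edges of $c(e)$ are independent and uniform. Let $r_i$ be their posterior error probabilities given their messages. The $r_i$ are independent, and $Z=\mathbb E[(-1)^x\mid\text{CN inputs}]$ satisfies

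$$|Z|=\prod_i(1-2r_i)\le e^{-2\sum_i r_i}.$$

By the induction hypothesis,

$$\mathbb E\sum_i\min(r_i,\rho)\ \ge\ \frac{1-\eta/2}{1-\eta}\,s-p\ \ge\ (1+\eta/4)s .$$

The Chernoff bound for independent variables in $[0,\rho]$, with relative deviation $\eta/5$, gives

$$\mathbb P(|Z|>\delta)\le\zeta_e:=\exp\big(-\eta^2s/(50\rho)\big).$$

Since $s_0/\rho$ grows exponentially in $L$, (1) gives $\zeta_e\le g(s_e)/L^2$ uniformly for $s_e\ge s_0$. By (6),

$$\sum_{e\in\partial v}\zeta_e\le1/L. \tag{7}$$

Consider an auxiliary channel that reveals $x$ with probability $2\zeta_e$, otherwise outputs $x$ through a BSC with parameter $\pi_s$, and indicates which case occurred. Its conditional mean $Z'$ takes each of the values $\pm1$ with probability $\zeta_e$, and each of $\pm\delta$ with probability $1/2-\zeta_e$.

We claim that $\mathbb E(Z-t)_+\le\mathbb E(Z'-t)_+$ for all real $t$. For $t\ge\delta$ this follows from the tail bound. For $t\le-\delta$ it follows from the tail bound and $\mathbb EZ=\mathbb EZ'=0$. In between, the left side is convex and the right side is affine.

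Blackwell's theorem [11] states that if the posterior of one observation is dominated in this convex order by that of another, then the first can be simulated from the second. Applying the CN mapping and $\Pi$, we obtain distributions $\nu_0,\nu_1$ on $\mathcal M$ such that the law $\tilde Q_{e,x}$ of $\tilde\beta_e$ given $x$ satisfies

$$\tilde Q_{e,x}\ge(1-2\zeta_e)T_{e,x},\qquad T_{e,x}=\big((1-\pi_s)\nu_x+\pi_s\nu_{\bar x}\big)\Pi. \tag{8}$$

The pair $(T_{e,1},T_{e,0})$ is the average of $(\Pi^s_{ab},\Pi^s_{ba})$ under any coupling of $a\sim\nu_1$ and $b\sim\nu_0$. Put $d_{e,x}=D(T_{e,x}\|T_{e,\bar x})$. Convexity and (8) give

$$d_{e,x}\le f(s_e),\qquad d_{e,0}+d_{e,1}\le2g(s_e),\qquad\big|\ln(T_{e,1}/T_{e,0})\big|\le B. \tag{9}$$

### C. VN messages

Call a bit value $x$ *weak* if $\sum_{e\in\partial v}d_{e,x}<(1-\eta)L$. By (4) and (9), at least $k_v^{(\ell)}$ values are weak.

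Let $x$ be weak. Under $T_x=\prod_eT_{e,x}$, consider $\Lambda=\sum_e\Lambda_e$, where $\Lambda_e=\ln(T_{e,x}/T_{e,\bar x})$. We use

$$t^2\le(2+B)(t-1+e^{-t})\qquad(t\le B).$$

For $t\le0$ this follows from $t-1+e^{-t}\ge t^2/2$. For $t\ge0$ it follows from $t-2+(2+t)e^{-t}\ge0$, whose left side vanishes at 0 and is nondecreasing. As $\mathbb Ee^{-\Lambda_e}=1$, we get $\mathbb E\Lambda_e^2\le(2+B)d_{e,x}$. Chebyshev's inequality yields

$$T_x\big(\Lambda\le(1-\eta/2)L\big)\ge1-\frac{4(2+B)}{\eta^2L}. \tag{10}$$

Suppose first that the CN messages have laws $T_0,T_1$. Take an observation $o$ with $y=\bar x$ that lies in the event of (10). Then $P_x(o)/P_{\bar x}(o)=e^{\Lambda-L}\le\rho$, so the minimum in (5) is $P_x(o)$. These observations contribute $p/2$ times the probability in (10). The two values of $x$ use disjoint sets of observations.

For the true laws, (7) and (8) cost at most a factor $1-2/L$. Hence

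$$\mathcal E\ge\Big(1-\frac2L\Big)\Big(1-\frac{4(2+B)}{\eta^2L}\Big)k_v^{(\ell)}\frac p2,$$

which proves Lemma 1 for small $p$. ∎

### D. Counting the check nodes

Let $V_0$ be the set of VNs for which $k_v^{(\ell)}$ eventually vanishes. For $v\in V_0$, let $t_1(v)\le t_2(v)$ be the first iterations at which the two indicators in (4) vanish.

For each edge joining a CN $c$ to some $v\in V_0$, give $c$ a token F with time $t_1(v)$ and a token S with time $t_2(v)$. List the tokens of $c$ by decreasing time, putting S before F in a tie.

Every prefix of the list contains at least as many S as F. Let $\omega_c=1$ on $((i-1)\tau,i\tau]$ when token $i$ is an F, and $\omega_c=0$ elsewhere. Then $\omega_c$ is admissible, and so is the average $\omega$ of the $m$ functions $\omega_c$.

If token $i$ has time $t$, each of the first $i$ tokens is still counted in $s_c^{(t-1)}$. Thus $s_c^{(t-1)}\ge i\tau$. Summing the inequality that defines $t_1(v)$ over $V_0$ gives

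$$|V_0|(1-\eta)L\tau\le\sum_c\ \sum_{i\text{ an F of }c}\tau\hat f(i\tau)\le m\int_0^\infty\omega\hat f\le m\Big(\int_0^\infty\omega f+\frac1L\Big).$$

The S tokens give the same bound with $(1-\omega)g$ in place of $\omega f$. By (2),

$$\frac{|V_0|}n\le\frac{(1-R)(\kappa+2/L)}{(1-\eta)^2\,pL}.$$

By Lemma 1, each VN outside $V_0$ errs with probability at least $p/4$ at every iteration. Choosing $\eta$ small in terms of $\xi$, and using $pL\sim h(p)$, proves Theorem 1(a). ∎

## V. Asymmetric Decoders That Reach the Bound

We now prove Theorem 1(b) by making every CN follow a nearly optimal list of tokens.

### A. Schedule and protograph

Fix $\eta>0$ and $0<\kappa'<\kappa$. The following lemma is proved in Appendix A.

**Lemma 2.** *There are $\tau>0$, integers $o_1<\dots<o_J$ and an integer $w\ge1$ with the following property. The $2J$ numbers $o_j$ and $o_j-w$ are distinct, and their respective ranks $\phi_j$ and $\sigma_j$ in increasing order satisfy*

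$$2\tau\sum_jf\big((\phi_j+1)\tau\big)\ge\kappa',\qquad 2\tau\sum_jg\big((\sigma_j+1)\tau\big)\ge\kappa'. \tag{11}$$

These parameters stay fixed as $p\to0$. Let $N=\lfloor2\tau/p\rfloor$, and let $M$ be the least even integer that is at least $2\tau(1+\eta)L/\kappa'$.

Place $N$ VNs at each position $u\in\{1,\dots,U\}$ and $M$ CNs at each integer position. Join every VN at $u$ to every CN at $u+o_j$, for all $j$, and delete isolated CNs. Then

$$1-R\le\frac MN\Big(1+\frac{o_J-o_1}U\Big),\qquad \frac MN\sim\frac{(1+\eta)h(p)}{\kappa'}. \tag{12}$$

We take $U\ge(o_J-o_1)/\eta$.

### B. Decoder

At each iteration, an edge has a pair of symbols $(a,b)$ and a design load $s$. The CN sends $a$ if the XOR of its other inputs is 1, and $b$ otherwise. The VN adds the weights

$$W(\tilde\beta)=\ln\frac{\Pi^s_{ab}(\tilde\beta)}{\Pi^s_{ba}(\tilde\beta)}$$

of its extrinsic messages to obtain a sum $\Lambda$. Put $L'=L+\ln L$. A VN at position $u$ goes through three phases.

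- **Phase 0** ($\ell<u$). It sends $y$.
- **Phase 1** ($u\le\ell<u+w$). Its $M$ edges of offset $o_j$ use $s=(\phi_j+1)\tau$ and a pair attaining $f(s)$. It sends 1 if $\Lambda\ge L'$, and $y$ otherwise.
- **Phase 2** ($\ell\ge u+w$). Its edges of offset $o_j$ use $s=(\sigma_j+1)\tau$. Half of them use a pair attaining $g(s)$, and half use the reversed pair. It sends 1 if $\Lambda\ge L'$, 0 if $\Lambda\le-L'$, and $y$ otherwise.

For binary messages, the CN is simply an XOR followed by a scheduled inverter.

### C. Error probability evaluation

We say that bit value 1 is *treated* from Phase 1 on, and bit value 0 from Phase 2 on. Let $\gamma=L^{-1/2}$.

**Lemma 3.** *For small $p$, the error probability of every VN message, given $x$, is at most $\gamma p$ if $x$ is treated, and at most $(1+\gamma)p$ otherwise.*

*Proof.* We use induction on $\ell$. The claim is immediate in Phase 0, which includes $\ell=0$.

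Consider an edge of offset $o_j$ to a VN in Phase 1 or 2, and put $k=\phi_j$ or $k=\sigma_j$ accordingly. If its CN is at position $z$, the neighbors of this CN change phase at the times $z-o_{j'}$ and $z-(o_{j'}-w)$. By the definition of the ranks, at most $k$ of these times exceed $\ell-1$. Let $q_{i,x}$ be the error probabilities of the CN inputs. The induction hypothesis gives

$$\frac12\sum_i(q_{i,0}+q_{i,1})\le\frac{kNp}2+JN\gamma p\le k\tau+2J\tau\gamma .$$

Averaging over the input bits with parity $x$ gives

$$1-2\,\mathbb P(\mathrm{XOR}\ne x\mid x)=\prod_i(1-q_{i,0}-q_{i,1})+(-1)^x\prod_i(q_{i,1}-q_{i,0}). \tag{13}$$

All $q_{i,x}$ are at most $2p$. The right side is thus at least

$$\exp\Big(-\frac{2(k\tau+2J\tau\gamma)}{1-4p}\Big)-2p\ \ge\ e^{-2(k+1)\tau}$$

for small $p$. So, for either $x$, the XOR is wrong with probability at most $\pi_s$, where $s$ is the design load.

If this probability were exactly $\pi_s$, we would have $\mathbb E[W\mid1]=D_{ab}(s)$ and $\mathbb E[e^W\mid0]=1$. Both $W$ and $e^W-1$ have the sign of $\Pi_a-\Pi_b$ at each symbol, so their means under $\Pi_a$ are at least their means under $\Pi_b$. A smaller XOR error probability therefore gives

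$$\mathbb E[W\mid1]\ge D_{ab}(s),\qquad\mathbb E[e^W\mid0]\le1.$$

In the same way, $\mathbb E[-W\mid0]\ge D_{ba}(s)$ and $\mathbb E[e^{-W}\mid1]\le1$.

By (11), in both phases $\mathbb E[\Lambda\mid1]\ge(1+\eta)L-O(1)$, where the last term accounts for the omitted edge. The sum has $O(L)$ bounded independent terms, so its variance is $O(L)$. The inequalities of Chebyshev and Markov give

$$\mathbb P(\Lambda<L'\mid1)=O(1/L),\qquad\mathbb P(\Lambda\ge L'\mid0)\le e^{-L'}\le2p/L .$$

In Phase 2, the same bounds hold for $-\Lambda$ with the bit values exchanged.

Given $x$, the channel output is independent of $\Lambda$. A treated value thus has error probability at most $p\cdot O(1/L)+2p/L\le\gamma p$. An untreated value has error probability at most $p+2p/L$. ∎

### D. Removing the error floor

At iteration $U+w$, every VN is in Phase 2 and has an estimate with error probability at most $q_0=\gamma p$ for each bit value. Put $q_k=2^{-k}q_0$. Choose $a,b$ and an output symbol $z$ such that $\Delta=\Pi_a(z)-\Pi_b(z)>0$.

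We add finitely many layers of CNs. For layer $k\ge1$, split the VNs into blocks of size $n_k=\lfloor1/(4q_{k-1})\rfloor$, and join each block completely to $d_k=\lceil8\Delta^{-2}\ln(1/q_k)\rceil$ new CNs. Taking disjoint copies of the protograph ensures divisibility.

At iteration $U+w+k$, layer $k$ receives the previous estimates, which do not use its own messages. Its XORs are wrong with probability at most $1/4$, and it encodes them with $(a,b)$. Each VN decides 1 if the frequency of $z$ among its $d_k$ messages from this layer exceeds $(\Pi_a(z)+\Pi_b(z))/2$. By Hoeffding's inequality, the new error probability is at most $e^{-d_k\Delta^2/8}\le q_k$.

We stop when $q_k<p_{\rm t}$. Whatever the target, the added redundancy is at most

$$\sum_{k\ge1}d_k/n_k=O\big(q_0\ln(1/q_0)\big)=o(h(p)).$$

Taking $\eta$ small and $\kappa'$ close to $\kappa$ in (12) proves Theorem 1(b). ∎

## VI. Binary Deviations

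In this section we prove Theorem 2.

### A. Evaluation of the constants

Exchanging $\epsilon_{01}$ and $\epsilon_{10}$ exchanges $D_{10}$ and $D_{01}$, so for this calculation we assume $\epsilon_{10}\ge\epsilon_{01}$. Put

$$\theta=1-\epsilon_{01}-\epsilon_{10},\quad c_z=\frac{\Pi_0(z)+\Pi_1(z)}2,\quad\lambda_1=\frac\theta{2c_1},\quad\lambda_0=-\frac\theta{2c_0},$$

$$\mu_k=\sum_zc_z\lambda_z^k=\frac\theta2\big(\lambda_1^{k-1}-\lambda_0^{k-1}\big).$$

We have $0<|\lambda_0|\le\lambda_1\le1$, so $\mu_1=0$ and $0\le\mu_k\le\mu_2$ for $k\ge2$. With $\delta=e^{-2s}$, the laws $\Pi_{10}^s$ and $\Pi_{01}^s$ are $c_z(1\pm\delta\lambda_z)$. Expanding the logarithm gives $D_{10}=g+A$ and $D_{01}=g-A$, where

$$g=2\sum_{k\ge1}\frac{\mu_{2k}\delta^{2k}}{2k-1},\qquad A=2\sum_{k\ge1}\frac{\mu_{2k+1}\delta^{2k+1}}{2k+1}\ge0. \tag{14}$$

In particular, the same divergence is the larger one for all $s$.

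Let $I(t)$ be the mutual information of $\Pi$ when input 1 has probability $(1+t)/2$. The expansion $(1+u)\ln(1+u)=u+\sum_{k\ge2}\frac{(-u)^k}{k(k-1)}$ gives

$$I(t)=\sum_{k\ge2\text{ even}}\frac{\mu_k(1-t^k)}{k(k-1)}-\sum_{k\ge3\text{ odd}}\frac{\mu_k(t-t^k)}{k(k-1)}. \tag{15}$$

Integrating (14) term by term, we find

$$\int_0^\infty g=I\ge\frac{\mu_2}2,\qquad G:=\int_0^\infty A=\sum_{k\ge3\text{ odd}}\frac{\mu_k}{k^2}\le\Big(\frac{\pi^2}8-1\Big)\mu_2<\frac{\mu_2}4. \tag{16}$$

For symmetric deviations, $A=0$. The two terms in (2) then have average $I=C$, and they are equal for $\omega=1/2$. This proves (b).

For asymmetric deviations, $|\lambda_0|<\lambda_1$ and $A>0$. Appendix B solves (2) and gives (3), which implies $\kappa_\oplus<I$. To compare $\kappa$ with $C$, use the admissible constant $\omega=I/(2I+G)$. By (16),

$$\kappa\ge I+\frac{IG}{2I+G}\ge I+\frac25G.$$

On the other hand, (15) gives $I(t)\le I-\mu_2t^2/2+\frac32G|t|$. Therefore

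$$C\le I+\frac{9G^2}{8\mu_2}\le I+\frac9{32}G<\kappa,$$

which proves (c).

### B. Gallager-type decoders

Put $g_\oplus=g-A=\min(D_{10},D_{01})$. This function is continuous and nonincreasing, and it satisfies (1) in place of $g$.

For the construction, apply Section V with $g_\oplus$ in place of $g$. Use $(a,b)=(1,0)$ on every edge, and take $z=1$ in Section V-D. In Phase 1, treat the value $x$ for which $D_{x\bar x}=f$, using $-\Lambda$ if $x=0$. In Phase 2 both divergences are at least $g_\oplus$, so Lemma 3 holds without reversed pairs. Since $\theta>0$, all VN mappings are nondecreasing.

For the lower bound, we first note that every message is at least as likely to equal 1 under $x=1$ as under $x=0$. Indeed, this holds for $y$, and it is preserved by $\Pi$, by monotone VN mappings and, through (13), by the XOR.

The noiseless CN output in Section IV-B therefore satisfies

$$(1-2\zeta_e)\,\delta\,\big(\nu_1(1)-\nu_0(1)\big)+2\zeta_e\ge0 .$$

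Couple $a\sim\nu_1$ and $b\sim\nu_0$ monotonically. The reversed pair $(a,b)=(0,1)$ then has probability at most $4\zeta_e/\delta$, and pairs with $a=b$ have zero divergence. By convexity and (1),

$$d_{e,x}\le D_{x\bar x}(s_e)+4B\zeta_e .$$

Now run (4) with $g_\oplus$ in place of $g$. Recall that $D_{10}-D_{01}$ has constant sign. By (7), at least $k_v^{(\ell)}$ values of $x$ satisfy $\sum_ed_{e,x}<(1-\eta)L+4B/L$. For these values the probability in (10) is still $1-O(B/L)$. Lemma 1 and Section IV-D then apply with $K(f,g_\oplus)=\kappa_\oplus$. This proves (a). ∎

## VII. Numerical Results

We evaluate the constants for one-sided deviations, $\epsilon_{01}=0$ and $\epsilon_{10}=\epsilon$, which model a memory cell that can only lose charge. Here $\lambda_1=1$ and $|\lambda_0|=(1-\epsilon)/(1+\epsilon)$.

### A. Rare deviations

For $k\le1/\epsilon$ we have $\mu_{2k+1}=2k\epsilon+O(k^2\epsilon^2)$. By (16), $G=\frac12\epsilon\ln\frac1\epsilon+O(\epsilon)$ as $\epsilon\to0$. Since $G\to0$, both $s_1$ and $s_2$ tend to infinity. Also $\mu_{2k+1}\le2k\epsilon$ for all $k$, so $\int_1^\infty A=O(\epsilon)$. Using $I=h(\frac{1-\epsilon}2)-\frac12h(\epsilon)$ in (3), we obtain

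$$\kappa=\ln2-\tfrac14\,\epsilon\ln\tfrac1\epsilon+O(\epsilon),\qquad\kappa_\oplus=\ln2-\tfrac12\,\epsilon\ln\tfrac1\epsilon+O(\epsilon).$$

Symmetric deviations with the same average flip probability give $\ln2-h(\epsilon/2)$, which has the same expansion as $\kappa_\oplus$. To leading order, the best Gallager-type design only compensates for the asymmetry. The optimal design exploits it and halves the loss.

### B. Frequent deviations

As $\theta=1-\epsilon\to0$, we have $\mu_k/\theta\to1/2$ for all $k\ge2$. Numerical evaluation of the limiting series in (3) gives the following values, in nats.

| | $\kappa_\oplus/\theta$ | $I/\theta$ | $C/\theta$ | $\kappa/\theta$ |
|---|---|---|---|---|
| Limit | $\approx0.328$ | $\frac12\ln2\approx0.347$ | $1/e\approx0.368$ | $\approx0.402$ |

In this limit, the optimal decoder needs about 18% fewer parity checks than the best Gallager-type decoder.

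## VIII. Conclusion

We determined, to first order as $p\to0$, the redundancy required by LDPC decoding on the BSC under a fixed finite deviation matrix at the CN outputs. For binary asymmetric deviations, no choice of protograph and monotone VN rules brings an XOR decoder up to the capacity of the deviation matrix. Scheduled inversions of the CN outputs exceed that capacity and reach the optimum.

The results concern DE for unpunctured protographs and extrinsic decoders without node memory, and the construction uses degrees that grow as $p$ and the target error decrease. The exact limit at a fixed $p$, or on soft-output channels, is not determined here.

## Appendix A: Proof of Lemma 2

Choose an admissible $\omega$ for which both terms in (2) exceed $\kappa'$, and let $\Omega(s)=\int_0^s\omega$. For $\tau>0$, form the infinite word in the letters F and S whose first $i$ letters contain exactly $\lfloor\Omega(i\tau)/\tau\rfloor$ letters F. By admissibility, every prefix has at least as many S as F.

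Put a mass $\tau$ at $(i+1)\tau$ for each position $i$ holding an F. As $\tau\to0$, the distribution function of this measure converges to $\Omega$. The corresponding function for S converges to $s-\Omega(s)$. Since $f$ and $g$ are nonnegative and continuous on $(0,\infty)$, some $\tau$ and some finite prefix satisfy (11), with the sums taken over the positions of F and of S. Append letters F until both letters occur $J$ times.

It remains to realize this word by offsets, which is the classical unit-interval representation [12]. Assign increasing rational points to the letters, from left to right. An S placed at $t$ reserves the point $t+1$. Place each new S after the last point used and before all unused reserved points. Place each F at the earliest unused reserved point, which exists by the prefix condition.

The $j$-th F then lies at distance 1 from the $j$-th S. Multiply all points by a common denominator $w$, and let $o_j$ be the point of the $j$-th F. ∎

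## Appendix B: Solution of the Linear Program for Binary Deviations

Let $F>H>0$ be continuous and integrable, with $H$ and $F/H$ nonincreasing. Let $s^*$ be the unique solution of $\int_0^{s^*}(F-H)=2\int_{s^*}^\infty H$. We claim that

$$K(F,H)=\int_0^{s^*}F=\int_0^\infty H+\frac12\int_0^{s^*}(F-H). \tag{17}$$

The choice $\omega=\frac12\mathbf 1_{(0,s^*]}$ makes both terms in (2) equal to this value.

For the upper bound, choose $\alpha\in(0,1)$ so that $\psi=\alpha F-(1-\alpha)H$ vanishes at $s^*$. Then $\psi$ is nonnegative and nonincreasing up to $s^*$, and nonpositive afterwards. Its positive part is thus a mixture of indicators of initial intervals, so $\int\omega\psi\le\frac12\int_0^{s^*}\psi$ for every admissible $\omega$. The minimum in (2) is at most the average of its two terms with weights $\alpha$ and $1-\alpha$, and hence at most

$$2(1-\alpha)\int_0^\infty H+\int_0^{s^*}\psi=\int_0^{s^*}F .$$

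This proves (17).

We now check the hypothesis for asymmetric deviations. By (14), $A/(\delta g)$ is the mean of the sequence

$$\frac{2k-1}{2k+1}\cdot\frac{\mu_{2k+1}}{\mu_{2k}}=\frac{2k-1}{2k+1}\cdot\lambda_1\frac{1-\chi^{2k}}{1+\chi^{2k-1}},\qquad\chi=\frac{|\lambda_0|}{\lambda_1}<1,$$

under weights proportional to $\mu_{2k}\delta^{2k}/(2k-1)$. The sequence increases with $k$, and the weights shift toward larger $k$ as $\delta$ increases. Hence $A/g$ decreases with $s$. Applying (17) to $(g+A,g)$ and to $(g+A,g-A)$, and using (16), gives (3). ∎
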